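# THE DESCRIPTIVE COMPLEXITY OF SEGMENTWISE VECTOR VARIATIONAL INEQUALITY PROBLEMS WITH SMOOTH $C(x)$-PSEUDOMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee & Kang [10] posed a vector variational inequality that must hold on an initial piece of every segment issuing from the solution, and asserted that it is solvable under generalized pseudomonotonicity. We show that this assertion fails, and we measure how hard the existence question is. For smooth $C(x)$-pseudomonotone mappings on a cube, with smoothly moving pointed cones, at least two variables and at least two criteria, solvability is $\Sigma^1_2$-complete. Hence no Borel, analytic or coanalytic condition on the data is equivalent to it. Both dimension bounds are optimal, and completeness persists in a Denjoy–Carleman class exactly when the class is not quasianalytic. With at least two variables and three criteria, the solution sets with empty interior are precisely the nowhere dense coanalytic sets. This last statement fails for two criteria.

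*2020 Mathematics Subject Classification.* 49J40, 47H05, 03E15.

*Key words and phrases.* Vector variational inequality, $C(x)$-pseudomonotone, moving cone, coanalytic set, $\Sigma^1_2$-complete set, quasianalytic class.

## 1. INTRODUCTION

Let $K=[-1,1]^n$ and let $T:K\to L(\mathbb R^n,\mathbb R^m)$. For $x\in K$, let $C(x)\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. We call $n$ the number of variables and $m$ the number of criteria. As in [10], $\operatorname{seg}[x,y)$ stands for $\{y+s(x-y):0<s\le1\}$.

Vector variational inequalities go back to Giannessi [4]. For moving cones, Konnov & Yao [9] and Lin, Yang & Yao [11] proved existence theorems under pseudomonotonicity assumptions. For a single-valued mapping their problem reads as follows.

**(GVVIP).** Find $y\in K$ with $T(y)(x-y)\notin-\operatorname{int}C(y)$ for all $x\in K$.

Lee & Kang [10] asked for the inequality to persist along segments.

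**(LGVVIP).** Find $y\in K$ such that every $x\in K$ admits a point $z\in\operatorname{seg}[x,y)$ with
$$T(w)(x-w)\notin-\operatorname{int}C(w)\quad\text{for all } w\in\operatorname{seg}[z,y].$$

Their main results [10, Theorems 4.3 and 4.4] assert that (LGVVIP) is solvable under hypotheses satisfied by every continuous $C(x)$-pseudomonotone mapping on $K$ with continuously moving cones. Example 4.1 below refutes this. One may then hope to replace the hypotheses by an exact criterion for solvability.

In this paper we prove a lower bound on the complexity of any such criterion. For $n,m\ge2$, the solvable smooth pseudomonotone problems form a $\Sigma^1_2$-complete set (Theorem 4.4). This matches the upper bound obtained by reading off the definition. Completeness fails if $n=1$, if $m=1$, or if the data belong to a fixed quasianalytic class. For $n,m\ge 2$ it also follows that the usual axioms of set theory do not decide whether a unique solution depends measurably on a parameter (Corollary 4.5).

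Next, we describe the solution sets. For continuous data the solution set of (GVVIP) is nonempty and compact. For (LGVVIP) with $n\ge2$ and $m\ge3$, every nowhere dense coanalytic subset of $K$ occurs (Theorem 5.1), and three criteria are necessary for this (Theorem 5.2).

The idea of storing a witness for an analytic set in the direction of a ray comes from the work of Urysohn [14] and Nikodym [13] on accessible points. Other $\Sigma^1_2$-complete sets in analysis appear in Becker [1] and Kechris [8, §37]. The closest complexity results that we know concern evolutionarily stable strategies, whose definition has the same quantifiers as (LGVVIP). Conitzer [3] proved that their existence in finite two-player games is $\Sigma^p_2$-complete, and Blanc & Hansen [2] studied several players. Those results concern finitely described data without monotonicity. We know of no earlier lower bound in the projective hierarchy for variational inequalities.

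## 2. SOME CLASSES OF MAPPINGS AND SETS

Write $v=(v_1,v')\in\mathbb R\times\mathbb R^{m-1}$, and put $e=(1,0)$ and $\Lambda=\{v:v_1\ge|v'|\}$. For $m=1$ this is a half-line. For $m=2$ it is the positive quadrant in the basis $(1,1),(1,-1)$. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$.

**Definition 2.1.** A *datum* is a pair of continuous mappings $T:\mathbb R^n\to\mathbb R^{m\times n}$ and $M:\mathbb R^n\to\mathbb R^{m\times m}$, with $M(x)$ invertible for $x\in K$. Its cones are $C(x)=M(x)^{-1}\Lambda$. Put
$$D(x,y)=\{d\in\mathbb R^n: M(y)T(x)d\in-\operatorname{int}\Lambda\},\qquad D(y)=D(y,y).$$

(1) The datum is *pseudomonotone* if $x-y\in D(x,y)$ implies $x-y\in D(y)$, for all $x,y\in K$.

(2) A vector $d$ *blocks* $y\in K$ if there are positive numbers $s_k\to0$ with $y+s_kd\in K$ and $d\in D(y+s_kd)$.

(3) $\operatorname{Sol}(T,M)$ is the solution set of (LGVVIP). The datum is *solvable* if this set is nonempty.

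Condition (1) is the contrapositive of $C(x)$-pseudomonotonicity. Applied to the pairs $(x,w)$, it implies all six properties in [10, Definition 2.1]. The set $\{(x,v):x\in K,\ v\notin-\operatorname{int}C(x)\}$ is closed. Thus a pseudomonotone datum satisfies every hypothesis of [10, Theorems 4.3 and 4.4].

Adding zero rows to $T$ and replacing $M$ by $\operatorname{diag}(M,I)$ does not change $D(x,y)$. An example with $m$ criteria therefore gives one with any larger number.

**Definition 2.2.** Let $\mu=(\mu_k)_{k\ge0}$ be a nondecreasing log-convex sequence with $\mu_0=1$. A function $f\in C^\infty(\mathbb R^n)$ is *of class $\mu$* if, for some $c$ and all $\alpha$,
$$|\partial^\alpha f|\le c^{|\alpha|+1}|\alpha|!\,\mu_{|\alpha|}\quad\text{on }K.$$
The class is *quasianalytic* if $\sum_{k\ge1}\mu_{k-1}/(k\mu_k)=\infty$. Let $E$ be the Banach space of smooth functions with
$$\|f\|=\sup_{\alpha}\sup_{x\in\mathbb R^n}\frac{|\partial^\alpha f(x)|}{|\alpha|!\,\mu_{|\alpha|}}<\infty .$$
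We write $\mathcal P$ for the set of $C^\infty$ pseudomonotone data, and $\mathcal P_\mu$ for those whose entries are of class $\mu$.

The functions of class $\mu$ form an algebra containing $E$. In the quasianalytic case, the Denjoy–Carleman theorem [6, Theorem 1.3.8] shows that the restriction of such a function to a segment in $K$ vanishes if it is flat at an endpoint. The choice $\mu_k=1$ gives real analyticity, and $\mu_k=k!$ gives a non-quasianalytic Gevrey class.

Give $\mathcal P$ the $C^\infty$ topology. Failure of the implication in Definition 2.1(1) is an $F_\sigma$ condition on $(T,M,x,y)$, and projection along a compact factor preserves $F_\sigma$ sets. Hence $\mathcal P$ is a $G_\delta$ in a separable Fréchet space, so it is Polish. The subset $\mathcal P_\mu$ is $F_\sigma$ in $\mathcal P$.

**Definition 2.3** (see Kechris [8]). Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $Z$ be a Polish space.

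(1) A subset of $Z$ is *analytic* if it is the projection of a $G_\delta$ subset of $Z\times\mathcal C$. It is *coanalytic* if its complement is analytic.

(2) It is $\Sigma^1_2$ if it is the projection of a coanalytic subset of $Z\times\mathcal C$. It is $\Pi^1_2$ if its complement is $\Sigma^1_2$.

(3) A $\Sigma^1_2$ set is *complete* if every $\Sigma^1_2$ subset of $\mathcal C$ is its preimage under a continuous mapping.

Analytic sets and $\Sigma^1_2$ sets are closed under projection along Polish factors. Analytic and coanalytic sets are $\Pi^1_2$, whereas a $\Sigma^1_2$-complete set is not [8, §37].

We write $a|k$ for the first $k$ terms of a sequence $a$, and $[\sigma]$ for the set of sequences beginning with the word $\sigma$.

Let $\Delta\subset[0,1]$ be the middle-thirds Cantor set. Its *gaps of generation $k$* are its complementary intervals of length $3^{-k}$. Since $\Delta$ has no isolated points, it has the following property.

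$(\ast)$ *Each $t\in\Delta$ has a side on which every open interval with endpoint $t$ contains at least two gaps of every sufficiently large generation.*

Let $V^+$ be the union of $(1,+\infty]$ and the gaps of even generation. Let $V^-$ be the union of $[-\infty,0)$ and the gaps of odd generation.

## 3. REALIZATION LEMMAS

We first reformulate (LGVVIP), and then construct pseudomonotone data with prescribed cones $D(y)$.

**Lemma 3.1.** *A point of $K$ solves (LGVVIP) if and only if no vector blocks it. The solution set of every datum is coanalytic, and so is*
$$\{(T,M,y)\in\mathcal P\times K: y\in\operatorname{Sol}(T,M)\}.$$

*Proof.* If $w=y+s(x-y)$ with $0\le s<1$, then $x-w$ is a positive multiple of $x-y$. So the inequality at $w$ fails exactly when $x-y\in D(w)$. The condition $d\in D(w)$ is open, so failure at $s=0$ implies failure for all small $s>0$. This proves the first statement.

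The vector $x-y$ blocks $y$ exactly when, for every $k$, some $s\in(0,1/k)$ satisfies $x-y\in D(y+s(x-y))$. This is a $G_\delta$ condition, both in $(y,x)$ and jointly with the datum. Projecting along $x\in K$ shows that the nonsolutions form an analytic set. □

In Lemmas 3.2–3.4, the class $\mu$ is not quasianalytic.

**Lemma 3.2.** *If $U\subset\mathbb R^n$ is open and $F\subset U$ is compact, there is $\chi\in E$ with $0\le\chi\le1$, $\{\chi>0\}=U$, and $\chi=1$ on $F$.*

*Proof.* By [6, Theorem 1.3.5], for a summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth probability density $u$, supported in $[0,\sum a_k]$, with $|u^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\delta$ and $a_k=\min\{\delta,2\mu_{k-1}/(k\mu_k)\}$. Then $|u^{(k)}|\le c_\delta\,k!\,\mu_k$, and $\sum a_k\to0$ as $\delta\to0$.

Since $\mu_i\mu_j\le\mu_{i+j}$, the products $u(x_1)\cdots u(x_n)$ are mollifiers in $E$ with arbitrarily small support. Choose compact sets $F_i\supset F$ with union $U$. Mollifying the indicator of a small neighborhood of $F_i$ gives $\chi_i\in E$ with values in $[0,1]$, equal to $1$ on $F_i$ and to $0$ outside $U$. Put $\chi=\sum c_i\chi_i$, where $c_i>0$, $\sum c_i=1$ and $\sum c_i\|\chi_i\|<\infty$. □

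**Lemma 3.3.** *Let $m=2$, and use coordinates in which $\Lambda$ is the positive quadrant. Let $\varphi,\psi\in E$ be nonnegative, with $U^+=\{\varphi>0\}$ and $U^-=\{\psi>0\}$ disjoint. Put*
$$T(x)d=\begin{pmatrix}-\varphi(x)d_1\\ \psi(x)d_1\end{pmatrix},\qquad M(y)=\begin{pmatrix}1&\psi(y)\\ \varphi(y)&1\end{pmatrix}.$$
*Then $(T,M)\in\mathcal P_\mu$. Moreover, $D(y)=\{d:\pm d_1>0\}$ for $y\in U^\pm$, and $D(y)=\emptyset$ elsewhere.*

*Proof.* We have $\det M=1$, and
$$M(y)T(x)d=\begin{cases}-\varphi(x)d_1\,(1,\varphi(y)),&x\in U^+,\\ \ \ \,\psi(x)d_1\,(\psi(y),1),&x\in U^-,\\ \ \ \,0,&\text{otherwise.}\end{cases}$$
Thus $D(x,y)$ is empty unless $x$ and $y$ lie in the same set $U^\pm$. In that case $D(x,y)=\{d:\pm d_1>0\}=D(y)$. □

With a third criterion, we can prescribe countably many unrelated thin wedges.

**Lemma 3.4.** *Let $m=3$ and $n\ge2$. For $j\in\mathbb N$, let $U_j\subset\mathbb R^n$ be pairwise disjoint open sets, let $F_j\subset U_j$ be compact, and let $\nu_j\in\{-1,1\}$, $t_j\in\mathbb R$ and $\omega_j>0$. There is a datum in $\mathcal P_\mu$ such that $D(y)=\emptyset$ outside $\bigcup U_j$, and*
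$$D(y)=\{d:|d_2-t_jd_1|<\omega(y)\,\nu_jd_1\}\quad\text{for }y\in U_j,$$
*where $0<\omega(y)\le\omega_j$ on $U_j$ and $\omega(y)=\omega_j$ on $F_j$.*

*Proof.* We assign to each $U_j$ its own tangent plane of $\Lambda$, and move the cone across that plane only.

Take $\chi_j$ from Lemma 3.2. Put $u_j=(\cos\frac1j,\sin\frac1j)$, and let $u_j^\perp$ be a perpendicular unit vector. Choose $\gamma_j\in(0,\frac12]$ such that $\langle u_i,u_j\rangle\le1-2\gamma_j$ for all $i\ne j$. Define
$$f_j(v)=\langle u_j,v'\rangle-(1-\gamma_j)v_1,\qquad M(y)v=v+\sum_j\eta_j\chi_j(y)f_j(v)\,e .$$
Here the numbers $\eta_j\in(0,\gamma_j]$ are so small that the series converges in $E$ and $M(y)$ is always invertible. Put $\kappa_j=\omega_j^{-1}\sqrt{(1+\eta_j\gamma_j)^2-1}$ and
$$T(x)d=-\sum_jc_j\chi_j(x)\big[\nu_jd_1\,(1,u_j)+\kappa_j(d_2-t_jd_1)\,(0,u_j^\perp)\big],$$
with $c_j>0$ small enough for convergence in $E$.

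If $x\notin\bigcup U_i$, then $D(x,y)=\emptyset$. If $x\in U_i$, then $-T(x)d$ is a positive multiple of
$$v=a(1,u_i)+b(0,u_i^\perp),\qquad a=\nu_id_1,\quad b=\kappa_i(d_2-t_id_1).$$
This vector is not in $\operatorname{int}\Lambda$, so $D(x,y)=\emptyset$ for $y\notin\bigcup U_j$. For $y\in U_j$, put $\phi=\eta_j\chi_j(y)$. Then $d\in D(x,y)$ means
$$a+\phi f_j(v)>\sqrt{a^2+b^2}.\tag{3.1}$$

Suppose $j\ne i$. Then $f_j(v)=-\beta a+\beta'b$, where $\gamma_j\le\beta\le2$ and $|\beta'|\le1$. Since $\phi\le\gamma_j\le\frac12$,
$$(1-\phi\beta)^2+(\phi\beta')^2\le1-\phi\beta+\phi^2\le1 .$$
By the Cauchy–Schwarz inequality, (3.1) is impossible.

Suppose $j=i$. Then $f_j(v)=\gamma_ja$, and (3.1) becomes $|b|<a\sqrt{(1+\phi\gamma_j)^2-1}$. This is a wedge of the stated form, and it does not depend on $x\in U_j$.

In all cases $D(x,y)\subset D(y)$, so the datum is pseudomonotone. □

We also need a standard description of $G_\delta$ sets.

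**Lemma 3.5.** *Let $G$ be a $G_\delta$ set of sequences over a finite alphabet, and let $0=\ell_0<\ell_1<\cdots$. There is a set $R$ of words such that $a\in G$ if and only if $a|\ell_k\in R$ for infinitely many $k$.*

*Proof.* Write $G=\bigcap_{j\ge0}G_j$, with the $G_j$ open and decreasing and $G_0$ the whole space. Let $j_k(a)$ be the largest $j\le k$ with $[a|\ell_k]\subset G_j$. This sequence is nondecreasing in $k$, and it is unbounded exactly when $a\in G$. Let $R$ consist of the words $a|\ell_k$ with $j_k(a)>j_{k-1}(a)$. □

## 4. COMPLEXITY OF THE EXISTENCE OF SOLUTIONS

**Example 4.1.** Let $n=1$ and $U^\pm=\{x:\frac12-x\in V^\pm\}$. Lemmas 3.2 and 3.3 give a smooth pseudomonotone datum with two criteria.

Points of $K\cap U^\pm$ are blocked by $\pm1$. Every other point of $K$ lies in $[-\frac12,\frac12]$. By $(\ast)$, both $U^+$ and $U^-$ accumulate at it from one and the same side. If this is the right side, the point is blocked by $1$. If it is the left side, the point is blocked by $-1$.

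So (LGVVIP) has no solution, contrary to [10, Theorems 4.3 and 4.4].

Step (i) of the proof of [10, Theorem 4.3] infers failure of the inequality at a point from its failure at points arbitrarily close by. In Example 4.1 this inference is false at the points outside $U^+\cup U^-$. The theorems of [9, 11] on (GVVIP) are not affected. For (LGVVIP), a simple sufficient condition remains.

**Proposition 4.2.** *A datum is solvable if $T(y)(x-y)=0$ implies $x-y\notin D(x)$, for all $x,y\in K$. In particular, a pseudomonotone datum is solvable if its cone is constant, as is always the case for $m=1$.*

*Proof.* Put $H=MT$. A continuous scalar variational inequality on a compact convex subset of $\mathbb R^n$ has a solution [5]. Hence there is $y\in K$ with $(H(y)d)_1\ge0$ for all $d\in K-y$.

If $H(y)d\ne0$, then $H(y)d$ lies outside the closed set $-\Lambda$, so $d$ does not block $y$. If $H(y)d=0$, the hypothesis gives $d\notin D(y+sd)$ for $0<s\le1$. Thus $y$ is a solution.

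For a constant cone we have $D(x)=D(x,y)$, so pseudomonotonicity implies the hypothesis. For $m=1$ the function $M$ has constant sign on $K$, so the cone is constant. □

The lower bound rests on the following construction.

**Theorem 4.3.** *Let $n,m\ge2$, and let $\mu$ be non-quasianalytic. There is a topological embedding $\pi:\mathcal C\to\operatorname{int}K$ with the following property. For every coanalytic $A\subset\mathcal C\times\mathcal C$ there is a continuous mapping $p\mapsto(T_p,M_p)$ from $\mathcal C$ into $\mathcal P_\mu$ such that*
$$\operatorname{Sol}(T_p,M_p)=\{\pi(a):(p,a)\in A\}.$$

*Proof.* We may take $m=2$. The complement of $A$ is the projection of a $G_\delta$ subset of $\mathcal C^3$. By Lemma 3.5 there is a set $R$ of triples of words such that
$$(p,a)\notin A\iff\text{for some }b\in\mathcal C,\ (p|k,a|k,b|k)\in R\text{ for infinitely many }k.\tag{4.1}$$
We will encode $a$ by the origin of a ray and $b$ by its slope. There are four steps.

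(i) *The scales.* Put $\lambda_1=\frac12$ and
$$h_k=10^{-k}\lambda_k,\qquad q_k=10^{-k}h_k,\qquad\lambda_{k+1}=q_k/10 .$$
Define $\xi(a)=\sum a_i\lambda_i$ and $\theta(b)=\sum b_i10^{-i}$, extending finite words by zeros. Then
$$|\xi(a)-\xi(a|k)|\le q_k/5,\qquad|\theta(b)-\theta(b|k)|\le10^{-k}/9.\tag{4.2}$$
For words $\sigma\ne a|k$ and $\tau\ne b|k$ of length $k$, the first differing digit gives
$$|\xi(a)-\xi(\sigma)|\ge\lambda_k/2,\qquad|\theta(b)-\theta(\tau)|\ge\tfrac89\,10^{-k}.\tag{4.3}$$
Put $\pi(a)=\xi(a)e_2$ and $\Gamma=\pi(\mathcal C)$.

For words $\sigma,\tau$ of the same length $k\ge1$, let
$$\rho_{\sigma\tau}(x)=q_k/3-|x_1-h_k|-|x_2-\xi(\sigma)-h_k\theta(\tau)|,\qquad B_{\sigma\tau}=\{\rho_{\sigma\tau}\ge0\}.$$
The prisms $B_{\sigma\tau}$ lie in $\{0<x_1<1\}$, and they form a locally finite family in $\{x_1\ne0\}$. Those of the same level are disjoint by (4.3). Those of different levels are separated by their first coordinates. Call $B_{\sigma\tau}$ *active* for $p$ if $(p|k,\sigma,\tau)\in R$.

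(ii) *The data.* Put
$$\delta(x)=\min\{\tfrac12,\operatorname{dist}(x-x_1e_1,\Gamma)\},\qquad\rho(x)=-x_1/\delta(x)^2\in[-\infty,\infty],$$
with $\rho=0$ on $\{x_1=0\}$. Let $\rho_p$ equal $\rho_{\sigma\tau}$ on each active prism $B_{\sigma\tau}$, and $\rho$ elsewhere. Define $U_p^\pm=\rho_p^{-1}(V^\pm)$.

These two sets miss the hyperplane $\{x_1=0\}$ and the boundaries of the active prisms. At all other points $\rho_p(x)$ is jointly continuous in $(p,x)$, because the activity of a prism depends on finitely many digits of $p$. So each of the sets $\{(p,x):x\in U_p^\pm\}$ is open.

Write the set with sign $+$ as a countable union of products $[\sigma_j]\times U_j$ with $U_j$ open. Choose $\chi_j$ for $U_j$ by Lemma 3.2, and put
$$\varphi_p=\sum_jc_j\mathbf 1_{[\sigma_j]}(p)\,\chi_j,\qquad c_j>0,\quad\sum_jc_j\|\chi_j\|<\infty .$$
Then $p\mapsto\varphi_p\in E$ is continuous, and $\{\varphi_p>0\}=U_p^+$. Construct $\psi_p$ from $U_p^-$ in the same way. Lemma 3.3 now gives $(T_p,M_p)$.

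(iii) *Every $y\in K\setminus\Gamma$ is blocked.* We have $U_p^+\subset\{x_1<1\}$ and $U_p^-\subset\{x_1>-1\}$. So points of $K\cap U_p^\pm$ are blocked by $\pm e_1$. It remains to consider $\rho_p(y)\in\Delta$, in which case $|y_1|<1$.

Suppose that $y$ lies in no active prism. Then $\delta(y)>0$, so $\rho(y+se_1)$ is a nonconstant affine function of $s$. It agrees with $\rho_p(y+se_1)$ wherever it is positive. By $(\ast)$, both $U_p^+$ and $U_p^-$ accumulate at $y$ along the same side of the line $y+\mathbb Re_1$. Hence $e_1$ or $-e_1$ blocks $y$.

If $y$ lies in an active prism $B_{\sigma\tau}$ of level $k$ and $y_1\ne h_k$, the same argument applies to $\rho_{\sigma\tau}$ for small $s$.

Finally, suppose that $y$ lies in such a prism and $y_1=h_k$. Then $\rho_{\sigma\tau}(y+se_1)=\rho_p(y)-|s|$. The set $\Delta$ is nowhere dense, and points just outside the prism belong to $U_p^-$. Therefore one of the sets $U_p^\pm$ accumulates at $y$ along both sides of the line. Again $e_1$ or $-e_1$ blocks $y$.

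(iv) *The point $y=\pi(a)$ is blocked if and only if $(p,a)\notin A$.* Suppose $(p,a)\notin A$. Take $b$ from (4.1), and put $d=e_1+\theta(b)e_2$. For $\sigma=a|k$ and $\tau=b|k$, (4.2) gives
$$\rho_{\sigma\tau}(y+h_kd)\ge q_k\left(\tfrac13-\tfrac15-\tfrac19\right)>0 .$$
So $\rho_{\sigma\tau}$ takes all small positive values along the ray $y+\mathbb R_+d$, and some of these values lie in $V^+$. Infinitely many of these prisms are active, so $d$ blocks $y$.

Conversely, let $d$ block $y$. Then $d_1\ne0$. If $d_1<0$, the inequality $\delta(y+sd)\le s|d|$ gives $y+sd\in U_p^+$ for all small $s>0$, and $d$ cannot block $y$.

We may therefore assume $d_1=1$. Put $t=d_2$. The ray meets $U_p^+$ arbitrarily near $y$, so it meets active prisms $B_{\sigma\tau}$ of infinitely many levels $k$. For each of them,
$$|\xi(a)-\xi(\sigma)+h_k(t-\theta(\tau))|\le\max\{1,|t|\}\,q_k/3 .$$
Since $h_k/\lambda_k\to0$, (4.3) forces $\sigma=a|k$ when $k$ is large. Then (4.2) yields
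$$|t-\theta(\tau)|\le10^{-k}\left(\tfrac15+\tfrac13\max\{1,|t|\}\right).$$
Hence $t$ belongs to the compact set $\theta(\mathcal C)$, say $t=\theta(b)$. In particular $|t|<1$. As $\frac15+\frac13<\frac89$, (4.3) now forces $\tau=b|k$. By (4.1), $(p,a)\notin A$. □

**Theorem 4.4.** *The set of solvable data in $\mathcal P$ is $\Sigma^1_2$-complete if and only if $n\ge2$ and $m\ge2$. The set of solvable data in $\mathcal P_\mu$ is a $\Sigma^1_2$-complete subset of $\mathcal P$ if and only if $n\ge2$, $m\ge2$ and $\mu$ is not quasianalytic.*

*Proof.* Both sets are $\Sigma^1_2$ by Lemma 3.1. Let $n,m\ge2$, and let $\mu$ be non-quasianalytic. A $\Sigma^1_2$ set $B\subset\mathcal C$ is the projection of a coanalytic $A\subset\mathcal C\times\mathcal C$. The datum $(T_p,M_p)$ of Theorem 4.3 is solvable exactly when $p\in B$. This proves both completeness statements.

In each remaining case we show that the set in question is analytic, and hence not complete.

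If $m=1$, every pseudomonotone datum is solvable by Proposition 4.2.

If $n=1$, only the vectors $1-y$ and $-1-y$ need to be tested at $y$. Being a solution is then an $F_\sigma$ condition on $(T,M,y)$. Since $K$ is compact, solvability is an $F_\sigma$ condition.

Let $\mu$ be quasianalytic and $(T,M)\in\mathcal P_\mu$. For $x,y\in K$ and $s\in[0,1]$, put $v(s)=(MT)(y+s(x-y))(x-y)$. Each of the two functions
$$v_1(s),\qquad|v'(s)|^2-v_1(s)^2,$$
where $v'=(v_2,\dots,v_m)$, either vanishes identically or has a first nonzero Taylor coefficient at $0$. The vector $x-y$ blocks $y$ exactly when both functions have such a coefficient and both coefficients are negative. This is an $F_\sigma$ condition on $(T,M,y,x)$. Projecting along $x\in K$ shows that being a solution is a $G_\delta$ condition in $\mathcal P_\mu\times K$. Its projection to $\mathcal P$ is analytic. □

Thus, for $n,m\ge2$, no $\Pi^1_2$ hypothesis can be added to [10, Theorems 4.3 and 4.4] to give a necessary and sufficient condition, even for smooth single-valued mappings. In particular no Borel, analytic or coanalytic hypothesis can.

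For (GVVIP), a unique solution depends continuously on the datum, because the solution relation is closed and $K$ is compact. For (LGVVIP) we obtain the following corollary. Measurability refers to the completed coin-tossing measure on $\mathcal C$.

**Corollary 4.5.** *For $n,m\ge2$, the following are equivalent.*

(a) *Whenever $p\mapsto(T_p,M_p)\in\mathcal P$ is continuous on $\mathcal C$ and each datum has exactly one solution $y(p)$, the mapping $p\mapsto y(p)$ is measurable.*

(b) *Every subset of $\mathcal C$ that is both $\Sigma^1_2$ and $\Pi^1_2$ is measurable.*

*Hence* (a) *is independent of ZFC, if ZFC is consistent.*

*Proof.* (b)⟹(a). The graph of $y$ is coanalytic by Lemma 3.1. So the preimages of an open set and of its complement are both $\Sigma^1_2$.

(a)⟹(b). Let $B$ and $\mathcal C\setminus B$ be the projections of coanalytic sets $A_1,A_0\subset\mathcal C\times\mathcal C$, respectively. Let $A'$ consist of the pairs $(p,ia)$ with $(p,a)\in A_i$, where $ia$ is $a$ preceded by the digit $i$. By Kondô's uniformization theorem [8, Theorem 36.14], $A'$ contains a coanalytic set $A$ with exactly one point above each $p$. Apply Theorem 4.3 to $A$. Then $B=y^{-1}(\pi([1]))$ is measurable.

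Statement (b) fails under the axiom of constructibility [7, Chapter 25]. It holds under Martin's axiom with the negation of the continuum hypothesis [12]. □

## 5. CHARACTERIZATION OF SOLUTION SETS WITH EMPTY INTERIOR

Theorem 4.3 realizes all coanalytic subsets of one thin Cantor set. With three criteria, no geometric restriction beyond nowhere density remains.

**Theorem 5.1.** *Let $n\ge2$ and $m\ge3$, and let $\mu$ be non-quasianalytic. For a set $A\subset K$ with empty interior, the following are equivalent.*

(a) *$A$ is the solution set of a datum in $\mathcal P_\mu$.*

(b) *$A$ is the solution set of a datum.*

(c) *$A$ is coanalytic and nowhere dense.*

*Proof.* (a)⟹(b) is trivial.

(b)⟹(c). The set $A$ is coanalytic by Lemma 3.1. At a solution $y\in\operatorname{int}K$ we have $D(y)=\emptyset$, and this is a closed condition on $y$. If $A$ were dense in an open ball contained in $K$, then $D$ would be empty throughout the ball. The whole ball would then lie in $A$.

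(c)⟹(a). Put $S=\overline A$. We use four steps.

(i) *Shells.* Let $Q_1,Q_2,\dots$ be the maximal closed dyadic subcubes of $K$ that miss $S$. They cover $K\setminus S$. Their interiors are disjoint and have dense union in $K$. Only finitely many of them have diameter above any given positive number.

Let $z_i$ be the center of $Q_i$, and let $r_i(x)$ be the multiple of $\|x-z_i\|_\infty$ for which $Q_i=\{r_i\le1\}$. A *shell* is a set $r_i^{-1}(I)$, where $I$ is a gap of $\Delta$. Its *middle surface* is the preimage of the midpoint of $I$. Call the shell *reserved* if $I$ is the rightmost gap of its generation.

We will apply Lemma 3.4 to the shells, with their middle surfaces as the compact sets. As a default, give the shells of $Q_i$ the parameters
$$(\nu,t,\omega)=(\pm1,\pm i,\tfrac14),$$
running through the four choices of signs periodically in the generation. Only reserved shells will have their parameters changed.

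(ii) *Whatever these changes are, every $y\in Q_i$ is blocked.* If $y$ lies in a shell, then $y\in\operatorname{int}K$ and $D(y)\ne\emptyset$, so $y$ is blocked.

Otherwise $r_i(y)\in\Delta$. Consider vectors $d$ with all coordinates nonzero and $|d_2|=i|d_1|$. If $(\ast)$ holds on the right of $r_i(y)$, choose their signs so that $d_l(y-z_i)_l\ge0$ for all $l$. If it holds only on the left, choose them so that $d_l(y-z_i)_l\le0$ for all $l$. For small $s\ge0$, the function $r_i(y+sd)$ then moves strictly monotonically into that side.

One of the four default choices satisfies $\nu d_1>0$ and $d_2=td_1$. By $(\ast)$, the ray meets unreserved shells with these parameters arbitrarily near $y$. On such shells $d\in D(w)$, so $d$ blocks $y$.

This completes the proof if $S=\emptyset$. Assume now that $S\ne\emptyset$.

(iii) *A tree of directions.* The analytic set $S\setminus A$ is the projection of a $G_\delta$ subset of $S\times\mathcal C$, and $S\times\mathcal C$ is a continuous image of $\mathcal C$. Hence there are a continuous $g:\mathcal C\to S$ and a $G_\delta$ set $G\subset\mathcal C$ with $g(G)=S\setminus A$.

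We construct integers $0<\ell_1<\ell_2<\cdots$. For each word $\sigma$ of length $\ell_k$ we also construct a sign $\nu_\sigma$, a bounded open interval $I_\sigma$, an open ball $J_\sigma\subset\mathbb R^n$ and a reserved shell $U_\sigma$, with the following properties.

1. Different words have different shells, and different words of the same length have disjoint intervals.
2. If $k>1$ and $\sigma'=\sigma|\ell_{k-1}$, then $I_\sigma\subset I_{\sigma'}$ and $\overline{J_\sigma}\subset J_{\sigma'}$.
3. Every $d\in J_\sigma$ satisfies $\nu_\sigma d_1>0$ and $d_2/d_1\in I_\sigma$.
4. For $y\in g([\sigma])$ and $d\in J_\sigma$, the ray $y+\mathbb R_+d$ meets the middle surface of $U_\sigma$, and all points of $U_\sigma$ are within distance $1/k$ of $y$.

Suppose that the levels below $k$ have been constructed. Fix $a\in\mathcal C$, and put $y=g(a)$. Let $J=J_{a|\ell_{k-1}}$ if $k>1$, and $J=\{d:d_1\ne0\}$ if $k=1$. The open set
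$$\{y+sd:s>0,\ d\in J\}\cap\operatorname{int}K$$
has $y$ in its closure. For $k=1$ this is clear, and for $k>1$ it follows from property 4 and the convexity of $K$.

No $Q_i$ contains $y$, so this open set meets the interior of some $Q_i$ contained in the open ball of radius $1/k$ about $y$. Thus $r_i(y+sd)<c<1$ for some $s>0$, $d\in J$ and $c$. With $i,s,c$ fixed, this inequality and the inclusion of $Q_i$ persist when $a$ varies in a neighborhood $Z_a$ and $d$ varies in a nonempty open set $J^a\subset J$. For $k>1$, take $Z_a\subset[a|\ell_{k-1}]$.

By compactness, we can choose $\ell_k$ so large that each cylinder $[\sigma]$ of this length lies in some $Z_a$. For each of these finitely many words, choose a vector in the corresponding $J^a$, in such a way that the slopes $d_2/d_1$ are distinct. Take small intervals $I_\sigma$ about these slopes, and then small balls $J_\sigma\subset J^a$ about these vectors.

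Finally, let $U_\sigma$ be a reserved shell of the corresponding $Q_i$, not used before, on which $r_i>c$. There are infinitely many to choose from. The rays in property 4 start outside $Q_i$ and reach $\{r_i<c\}$, so they cross the middle surface of $U_\sigma$. This completes the construction.

Take $R$ from Lemma 3.5 for $G$ and $(\ell_k)$. For $\sigma\in R$, change the parameters of $U_\sigma$ to the sign $\nu_\sigma$, the midpoint of $I_\sigma$ and the half-length of $I_\sigma$. Lemma 3.4 now provides the datum.

(iv) *A point $y\in S$ is blocked if and only if $y\notin A$.* Let $y=g(a)$ with $a\in G$. By property 2 there is $d\in\bigcap_kJ_{a|\ell_k}$. Infinitely many of the words $a|\ell_k$ belong to $R$. By properties 3 and 4, $d$ blocks $y$.

Conversely, let $d$ block $y\in S$, and let $w_j\to y$ be points of the ray with $d\in D(w_j)$. Then $d_1\ne0$. Each $Q_i$ is closed and misses $y$, so we may assume that the $w_j$ lie in shells of pairwise different cubes.

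The default intervals of slopes, $(\pm i-\frac14,\pm i+\frac14)$, are disjoint for different $i$. Hence all but at most one of the $w_j$ lie in shells $U_{\sigma_j}$ with $\sigma_j\in R$ and $d_2/d_1\in I_{\sigma_j}$. By properties 1 and 2, these infinitely many words are initial segments of a single $a\in\mathcal C$. Then $a\in G$, and property 4 gives $y=\lim w_j=g(a)\notin A$. □

We finish by showing that the bound $m\ge3$ is optimal. Divide $K$ into $3^n$ equal closed cubes, retain all but the central one, and repeat this in each retained cube. The limit set $\Omega$ is compact and nowhere dense, and it contains the boundary of $K$ and of every retained cube. For $n=2$ it is the Sierpiński carpet.

**Theorem 5.2.** *If $n\ge2$ and $m\le2$, no pseudomonotone datum has solution set $\Omega$.*

*Proof.* Suppose that $\operatorname{Sol}(T,M)=\Omega$.

(i) *$T(x)$ has rank at most one for $x\in\operatorname{int}K$.* Otherwise $m=2$, and $T(x)$ maps some plane $V\subset\mathbb R^n$ isomorphically onto $\mathbb R^2$. For $y\in K$, let $f(y)$ be the point where the ray from $x$ in the direction $(T(x)|_V)^{-1}M(y)^{-1}e$ meets $\partial K$.

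The mapping $f$ is continuous, so Brouwer's theorem gives a fixed point $y\in\partial K$. Then $M(y)T(x)(x-y)$ is a negative multiple of $e$. Pseudomonotonicity gives $x-y\in D(y)$, which contradicts $y\in\Omega$.

(ii) *Some point of $\Omega$ is blocked.* By (i), for $w\in\operatorname{int}K$ the set $D(w)$ is empty or an open half-space. The points $w\in\operatorname{int}K$ with $D(w)\ne\emptyset$ are dense in $K$, because all points of $K\setminus\Omega$ are blocked.

Every open half-space bounded by a hyperplane through $0$ contains one of the $2n$ open balls of radius $1/(2\sqrt n)$ centered at $\pm e_l$. For such a ball $J$, put $O_J=\{w\in\operatorname{int}K:J\subset D(w)\}$. The finitely many closed sets $\overline{O_J}$ cover $\Omega$. So one of them contains $\Omega\cap Q$ for some retained cube $Q$. Fix this $J$ and this $Q$, and define
$$W_k=\{(y,d)\in(\Omega\cap Q)\times J:\ y+sd\in\operatorname{int}K\text{ and }d\in D(y+sd)\text{ for some }s\in(0,1/k)\}.$$

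Each $W_k$ is relatively open. To see that it is dense, take $(y_0,d)\in(\Omega\cap Q)\times J$ and a small retained cube $Q'\subset Q$ containing $y_0$. The interior of $Q'$ meets $\Omega$, so it contains a point $w\in O_J$. Choose $s>0$ with $y=w-sd\in\partial Q'\subset\Omega$. Since $|d|\ge\frac12$, we have $s\le2\operatorname{diam}Q'$. If $Q'$ is small enough, then $(y,d)$ belongs to $W_k$ and is as close to $(y_0,d)$ as we wish.

By Baire's theorem some pair $(y,d)$ belongs to every $W_k$. Then $d$ blocks $y\in\Omega$, a contradiction. □
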